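# The maximal rate of optomechanical entanglement generation with passive linear optics

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a linearized optomechanical device can entangle mechanical motion with light, when the light starts in the vacuum and may be processed by any time-dependent passive linear network. For a lossless device with any number of modes, no dark mechanical modes and a Gaussian initial state, the largest logarithmic negativity at time $T$ is $hT+O(1)$. The rate $h$ is the minimum of an explicit trace norm over mechanical Bogoliubov transformations. A time-independent network attains it, with one short pulse added at each end. For one resonator of frequency $\omega_m$ and total coupling at most $G$, we find $h$ explicitly: one cavity mode at constant detuning attains it, and $h\sim\sqrt3\,(G^2\omega_m)^{1/3}$ at strong coupling. We then add white force noise on this resonator and optical loss at rate $\kappa$. For large $T$ and small $\kappa$ the optimum becomes $\frac25\ln\min(T,\kappa^{-1/2})+O(1)$, while the long-time entanglement of every time-independent network with $\kappa>0$ stays below a bound independent of $\kappa$ and of the number of modes.

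## 1. Introduction

Radiation pressure couples the light in a cavity to the motion of a mechanical resonator [1], and can entangle the two. Early proposals produce this entanglement in the steady state of a continuously driven system [2]. Pulsed schemes remove the need for stability [3] and have been realized with microwave fields [4]. This raises the question of how much entanglement a device of given coupling strength can produce in a given time.

Stefanatos [5] posed this as an optimal control problem beyond the rotating wave approximation. He considered one lossless cavity mode at a fixed detuning, with a bounded real coupling as the control. He derived the possible values of the optimal control, computed pulse sequences numerically, and left thermal initial states for future work. Later studies optimize other controls numerically [6, 7].

The closest exact result is due to Kraus, Hammerer, Giedke and Cirac [8]. They found the optimal entanglement of two modes starting from the vacuum, when *both* can be rotated instantaneously in phase space. Such rotations cancel the free mechanical motion, which cannot be done when only the light is controlled. For a *given* quadratic Hamiltonian, entanglement growth is governed by Lyapunov exponents [9, 10], and general upper bounds on Gaussian entangling rates are known [11]. With noise, there is a general sufficient condition for the dynamics to preserve separability [12], and stationary entanglement with a continuous output field is known to survive at high temperature [13]. None of these works gives the optimum over controls of the light.

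Here we find that optimum within a bounded additive error, over all passive linear controls. We allow any number of auxiliary vacuum modes, and arbitrary time-dependent detunings, beam splitters, drive phases and drive amplitudes up to the given maximum. Theorem 1 gives the exact rate for every lossless linear device without dark modes and every Gaussian initial state of the mechanics. Theorem 2 evaluates it for one resonator. Theorem 3 treats this resonator with white force noise and optical loss, at long times and small loss. The two cases answer the question of pulsed versus continuous driving in opposite ways. Without noise, modulation is needed at most at the two ends of the protocol. With noise, pulses exceed the long-time entanglement of every constant network by an amount that diverges as the optical loss vanishes.

Section 2 recalls the facts we need about Gaussian entanglement. Section 3 states the control problem and proves the upper bound, and section 4 constructs a matching protocol. Section 5 solves the case of one resonator, section 6 includes noise, and section 7 concludes.

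## 2. Entanglement of Gaussian optomechanical states

Consider $m$ mechanical modes with quadratures $x_j,p_j$ and $N$ optical modes with quadratures $X_j,P_j$, and set $\hbar=1$. In every dimension, $\Omega$ denotes the direct sum of blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$. The projections on the mechanical and optical phase spaces are $\Pi_{\rm m}$ and $\Pi_{\rm o}$. The covariance matrix $V$ is normalized so that the vacuum has $V=I$.

A quadratic Hamiltonian with symmetric matrix $H$ has the *generator* $\mathcal A=\Omega H$, and $\dot V=\mathcal AV+V\mathcal A^T$. Generators are traceless and are closed under commutators and transposition. The antisymmetric part of a generator commutes with $\Omega$ and describes passive terms. The symmetric part $\mathcal A_s$ anticommutes with $\Omega$ and describes pair creation.

We encode the state in the form
$$q(v,w)=(\Omega v)^TV(\Omega w).$$
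If $v,w$ solve $\dot v=\mathcal A(t)v$, then $q(v,w)$ and $v^T\Omega w$ are constant in time.

Entanglement between mechanics and light is measured by the logarithmic negativity [14],
$$E=\sum_j\max(0,-\ln\tilde\nu_j).$$
Here the $\tilde\nu_j$ are the symplectic eigenvalues of $V$ with respect to
$$\tilde\Omega=\Omega(\Pi_{\rm m}-\Pi_{\rm o})=2\Omega\Pi_{\rm m}-\Omega. \tag{1}$$
A two-mode squeezed vacuum with squeezing parameter $r$ has $E=2r$.

By the extremal principle of Bhatia and Jain [15], the product of the squares of the $l$ smallest $\tilde\nu_j$ is the minimum of $\det(F^TVF)$ over matrices $F$ with $2l$ columns and $F^T\tilde\Omega F=\Omega$. Since $\Omega^T\tilde\Omega\Omega=\tilde\Omega$, this gives
$$e^{2E}=\max\frac{\det[v_i^T\tilde\Omega v_j]}{\det[q(v_i,v_j)]}. \tag{2}$$
The maximum is over linearly independent families $v_1,\dots,v_{2l}$, and the empty family contributes $1$. The ratio depends only on the span of the family.

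For $m=1$, at most one $\tilde\nu_j$ is below $1$ [16], so pairs suffice in (2). Write $v=(x,p,\xi)$, with $\xi$ the optical part, and define
$$\delta=\max\{|x_1p_2-x_2p_1|:\ q(v_1,v_1)\le1,\ q(v_2,v_2)\le1\}. \tag{3}$$
The maximum is attained on a $q$-orthonormal pair, and $\delta^2$ is the determinant of the mechanical block of $\Omega^TV^{-1}\Omega$. For a $q$-orthonormal pair the uncertainty relation gives $|v_1^T\Omega v_2|\le1$. Thus (1) and (2) give $\max(1,2\delta-1)\le e^E\le1+2\delta$, and in particular
$$\delta\le e^E\le1+2\delta. \tag{4}$$

## 3. Entanglement generation as a control problem over passive networks

A *device* consists of $m$ mechanical modes with an arbitrary quadratic Hamiltonian, coupled bilinearly to $n$ optical modes. Its generator is
$$\mathcal A_0=\begin{pmatrix}A&B\\C&0\end{pmatrix},\qquad C=\Omega B^T\Omega.$$
We assume that it has no dark mechanical modes, in the sense of Kalman's condition
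$$\operatorname{rank}[B,AB,\dots,A^{2m-1}B]=2m. \tag{5}$$

A *protocol* consists of a number $N$ of optical modes and an evolution with generator
$$\mathcal A(t)=\begin{pmatrix}A&Bu(t)^T\\u(t)C&M(t)\end{pmatrix}. \tag{6}$$
The controls $u$ and $M$ are bounded and measurable, of sizes $2N\times2n$ and $2N\times2N$, and satisfy
$$u\Omega=\Omega u,\qquad\|u\|\le1,\qquad M\Omega=\Omega M,\qquad M^T=-M.$$
The contraction $u$ sets the amplitudes and phases of the couplings and distributes them over the optical modes. The matrix $M$ generates an arbitrary passive network, with no prescribed limit on its speed.

The light starts in the vacuum, and the mechanics in a Gaussian state with covariance matrix $V_0$. Let $E^*(T)$ be the supremum of $E(T)$ over all protocols.

For a mechanical Bogoliubov transformation $S\in Sp(2m,\mathbb R)$, put
$$\mathcal A_S=(S\oplus I)^{-1}\mathcal A_0(S\oplus I),\qquad\Phi(S)=\tfrac12\|(\mathcal A_S)_s\|_1,$$
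where $\|\cdot\|_1$ is the trace norm.

**Theorem 1.** *Assume (5). Then $\Phi$ attains its minimum*
$$h=\min_{S\in Sp(2m,\mathbb R)}\Phi(S),$$
*and $E^*(T)=hT+O(1)$ for every $V_0$. More precisely:*

*(a) For every $S$ and every protocol,*
$$E(T)\le\Phi(S)\,T+\tfrac12\sum_j\max(0,-\ln\lambda_j),$$
*where the $\lambda_j$ are the eigenvalues of $S^{-1}V_0S^{-T}$.*

*(b) For every $\tau>0$ there is a constant $c_\tau$, depending only on $\tau$ and the device, with the following property. For every $T\ge2\tau$, some protocol with $N=3m$, constant on $(\tau,T-\tau)$, gives $E(T)\ge hT-c_\tau$ for all $V_0$.*

The constant in (b) does not depend on the initial temperature.

We first show that the minimum is attained. The number $\operatorname{tr}\mathcal A_S^2$ does not depend on $S$. It is the difference of the squared Frobenius norms of the symmetric and antisymmetric parts of $\mathcal A_S$. Hence all of $\mathcal A_S$ is bounded on a sublevel set of $\Phi$. So are its blocks $S^{-1}AS$ and $S^{-1}B$, and therefore the matrices $S^{-1}A^jB$ for $j<2m$. By (5), $S^{-1}$ is bounded. Since $\|S\|=\|S^{-1}\|$ for symplectic matrices, the sublevel sets are compact.

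*Proof of (a).* We use the classical Liouville estimate for the growth of volumes. Changing mechanical coordinates by $S$ is a local operation and preserves $E$. In the new coordinates,
$$\mathcal A(t)_s=(I\oplus u)(\mathcal A_S)_s(I\oplus u)^T.$$
This matrix is traceless and $u$ is a contraction. Therefore, for every orthogonal projection $P$,
$$|\operatorname{tr}(P\mathcal A(t))|\le\tfrac12\|\mathcal A(t)_s\|_1\le\Phi(S). \tag{7}$$

Take an orthonormal family in (2) at time $T$. Its numerator is at most $1$. Extend the family backwards to solutions $v_i(t)$, and let $P(t)$ project on their span. Then
$$\frac d{dt}\ln\det[v_i\cdot v_j]=2\operatorname{tr}(P\mathcal A),$$
so the Euclidean Gram determinant at time $0$ is at least $e^{-2\Phi(S)T}$. The denominator of (2) is conserved, and at time $0$ the eigenvalues of $q$ are the $\lambda_j$ and $1$. By Cauchy interlacing, the denominator is at least $e^{-2\Phi(S)T}\prod_j\min(1,\lambda_j)$. ∎

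## 4. Construction of a protocol with the optimal rate

We now show that this estimate gives the exact rate when $S$ minimizes $\Phi$. Choose mechanical coordinates in which the minimizer is $S=I$.

The estimate can only be saturated if a subspace whose volume grows at the maximal rate keeps doing so. In general the dynamics turns such a subspace away. Minimality of $\Phi$ says that the mechanical block of this turning vanishes, and we show that a passive network can cancel the rest. Recall that a subspace is Lagrangian if $\Omega$ maps it onto its orthogonal complement.

**Lemma 1.** *There is a constant protocol with $N=m$ whose generator $\mathcal A$ has an invariant Lagrangian subspace $L$ with $\operatorname{tr}(\mathcal A|_L)=h$.*

*Proof. Step 1: the optimality condition.* Let $\mathcal B$ be the compact convex set of symmetric contractions on $\mathbb R^{2m+2n}$ that anticommute with $\Omega$. Then
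$$2\Phi(S)=\max_{R\in\mathcal B}\operatorname{tr}(R\mathcal A_S),$$
because the sign of $(\mathcal A_S)_s$ belongs to $\mathcal B$. Let $\mathcal B_*$ be the compact convex set of maximizers at $S=I$. For $R=\left(\begin{smallmatrix}Z&W^T\\W&*\end{smallmatrix}\right)$, the mechanical block of $[R,\mathcal A_0]$ is
$$Y(R)=ZA-AZ+W^TC-BW.$$
It is a mechanical generator, since $R$ and $\mathcal A_0$ are generators.

Let $X$ be a mechanical generator, and let $R_t$ be a maximizer at $S=e^{tX}$. Minimality gives
$$0\le2\Phi(e^{tX})-2\Phi(I)\le\operatorname{tr}\big(R_t(\mathcal A_{e^{tX}}-\mathcal A_0)\big)=t\operatorname{tr}(Y(R_t)X)+O(t^2).$$
A limit point of $R_t$ as $t\downarrow0$ is an $R\in\mathcal B_*$ with $\operatorname{tr}(Y(R)X)\ge0$.

Let $Y_0$ be the element of the convex set $Y(\mathcal B_*)$ of least Frobenius norm, and take $X=-Y_0^T$. Then every $R\in\mathcal B_*$ satisfies $\operatorname{tr}(Y(R)X)\le-\operatorname{tr}(Y_0Y_0^T)$. Hence $Y_0=0$, and we can fix $R\in\mathcal B$ with
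$$Y(R)=0,\qquad\operatorname{tr}(R\mathcal A_0)=\operatorname{tr}(ZA+W^TC+BW)=2h. \tag{8}$$

*Step 2: the couplings.* We use Halmos's unitary dilation of a contraction. The matrix $I-Z^2$ commutes with $\Omega$, so its range is $\Omega$-invariant, of some dimension $2N_0\le2m$. Choose $\theta:\mathbb R^{2m}\to\mathbb R^{2N_0}$ that is isometric on this range, vanishes on its orthogonal complement, and satisfies $\theta\Omega=-\Omega\theta$. Put
$$F=\theta(I-Z^2)^{1/2},\qquad\hat R=\begin{pmatrix}Z&F^T\\F&-\theta Z\theta^T\end{pmatrix}.$$
Then $\hat R$ is symmetric, anticommutes with $\Omega$, and satisfies $\hat R^2=I$. The map $F$ is onto, with right inverse $F^+=F^T(FF^T)^{-1}$.

Since $R$ is a contraction, $W^TW\le I-Z^2=F^TF$. Therefore $u^T=WF^+$ is a contraction with $W=u^TF$. It commutes with $\Omega$, because $W$ and $F^+$ both anticommute with $\Omega$.

Let $\mathcal A'$ be the generator (6) with this $u$ and $M=0$. By (8), the mechanical block of $[\hat R,\mathcal A']$ vanishes and $\operatorname{tr}(\hat R\mathcal A')=2h$. By (7), $\|\mathcal A'_s\|_1\le2h$, so
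$$\operatorname{tr}(\hat R\mathcal A'_s)=\|\mathcal A'_s\|_1.$$
This forces $\hat Re=\operatorname{sgn}(\lambda)e$ whenever $\mathcal A'_se=\lambda e$ with $\lambda\ne0$. Thus $\hat R$ commutes with $\mathcal A'_s$.

*Step 3: the network.* Only the antisymmetric part of $\mathcal A'$ contributes to $[\hat R,\mathcal A']$. This commutator is therefore symmetric and anticommutes with $\Omega$. Write it as
$$[\hat R,\mathcal A']=\begin{pmatrix}0&K^T\\K&*\end{pmatrix}.$$
Every commutator with the involution $\hat R$ anticommutes with $\hat R$. The mechanical block of that relation is
$$F^TK+K^TF=0. \tag{9}$$
Put $M=KF^+$, which commutes with $\Omega$. Multiplying (9) on the left by $(F^+)^T$ gives $K=-M^TF$. Multiplying this on the right by $F^+$ gives $M=-M^T$. So $M$ is an admissible control and $K=MF$.

Let $\mathcal A=\mathcal A'+(0\oplus M)$. The lower left block of $[\hat R,0\oplus M]$ is $-MF$, so the symmetric matrix $[\hat R,\mathcal A]$ has the form $0\oplus K'$. It anticommutes with $\hat R$, which gives $F^TK'=0$ and hence $K'=0$. We have shown that $\mathcal A$ commutes with $\hat R$. When $N_0=0$, this is just the first equation of (8).

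Consequently $L=\ker(\hat R-I)$ is invariant under $\mathcal A$. It is Lagrangian because $\Omega$ exchanges the two eigenspaces of $\hat R$, and
$$\operatorname{tr}(\mathcal A|_L)=\tfrac12\operatorname{tr}\big((I+\hat R)\mathcal A\big)=h.$$
Finally, add $m-N_0$ idle optical modes and adjoin their $X$ axes to $L$. ∎

The growth of $L$ may include squeezing within the mechanics, and the initial state may be hot. Two weak pulses take care of these points.

**Lemma 2.** *Let $\xi_1,\dots,\xi_d$ be orthonormal optical vectors with $\xi_i^T\Omega\xi_j=0$, and let $\eta_1,\dots,\eta_d$ be mechanical vectors. For small $\epsilon>0$ there are protocols of duration $\tau$ whose propagators satisfy $U_\epsilon=(e^{A\tau}\oplus I)+O(\epsilon)$ and*
$$\Pi_{\rm m}U_\epsilon\xi_j=\epsilon\eta_j+O(\epsilon^2),\qquad\Pi_{\rm m}U_\epsilon^{-1}\xi_j=-\epsilon e^{-A\tau}\eta_j+O(\epsilon^2).$$

*Proof.* By (5) and Kalman's controllability theorem, there are continuous functions $w_j$ with $\int_0^\tau e^{A(\tau-t)}Bw_j(t)\,dt=\eta_j$. The vectors $\xi_j,\Omega\xi_j$ are orthonormal. Define $u^T\xi_j=\epsilon w_j$ and $u^T\Omega\xi_j=\epsilon\Omega w_j$, let $u^T$ vanish on the orthogonal complement, and take $M=0$. This is admissible for small $\epsilon$. Expanding the propagator to first order in $\epsilon$ gives the claim. ∎

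*Proof of Theorem 1(b).* We choose the last pulse first. Let $\xi_1,\dots,\xi_d$ be an orthonormal basis of $L\cap\ker\Pi_{\rm m}$. Since $\dim L=2m$, the space $e^{A\tau}\Pi_{\rm m}L$ has codimension $d$ in $\mathbb R^{2m}$. Apply Lemma 2 with the $\eta_j$ spanning a complement of it. The determinant of $\Pi_{\rm m}U_\epsilon|_L$ is then a nonzero multiple of $\epsilon^d$, plus $O(\epsilon^{d+1})$. Fixing a small $\epsilon$ gives a pulse $U_{\rm out}$ for which
$$\Pi_{\rm m}U_{\rm out}:L\to\mathbb R^{2m}\quad\text{is invertible}. \tag{10}$$

The first pulse records the initial mechanical fluctuations in the light, as in cooling by pulsed measurement [17]. Add $2m$ further optical modes, and let $L'$ be the span of their $X$ axes. Apply Lemma 2 to these axes, with the $\eta_j$ forming a basis. We obtain a pulse $U_{\rm in}$ for which $\Pi_{\rm m}U_{\rm in}^{-1}:L'\to\mathbb R^{2m}$ is invertible. The added modes stay idle afterwards.

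Apply $U_{\rm in}$, then the protocol of Lemma 1 for a time $T-2\tau$, then $U_{\rm out}$. Given a basis $\ell_1,\dots,\ell_{2m}$ of $L$, choose $\ell_i'\in L'$ so that the vectors
$$v_i(0)=U_{\rm in}^{-1}(\ell_i+\ell_i')$$
have no mechanical component. For the corresponding solutions, $q(v_i,v_j)=v_i(0)\cdot v_j(0)$. So the denominator of (2) depends on neither $T$ nor $V_0$.

At the final time,
$$v_i(T)=U_{\rm out}e^{\mathcal A(T-2\tau)}\ell_i+\ell_i',\qquad v_i^T\Omega v_j=0.$$
By (1), the numerator of (2) equals $2^{2m}\det[\Pi_{\rm m}v_1(T),\dots,\Pi_{\rm m}v_{2m}(T)]^2$. By Lemma 1 and (10), this is a positive constant times $e^{2hT}$. ∎

Two consequences follow. First, the construction used only local minimality of $\Phi$. Comparing with part (a), every local minimum of $\Phi$ is global. Second, the rate is additive: two devices sharing one optical network have rate $h_1+h_2$. Product protocols give the lower bound, and $S=S_1\oplus S_2$ gives the upper bound.

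## 5. A single resonator: explicit rate and examples

Take one resonator, and measure time in units of $1/\omega_m$. The device Hamiltonian is $\frac12(x^2+p^2)+2GxX$ with $G>0$, which satisfies (5). Its protocols are the Hamiltonians
$$\hat b^\dagger\hat b+(\hat b+\hat b^\dagger)\sum_j\big(g_j(t)\hat a_j^\dagger+\bar g_j(t)\hat a_j\big)-\sum_{i,j}\Delta_{ij}(t)\hat a_i^\dagger\hat a_j,\qquad\sum_j|g_j(t)|^2\le G^2, \tag{11}$$
with $(\Delta_{ij})$ Hermitian. The controls of [5] are the case $N=1$, $\Delta=1$, $g$ real.

**Theorem 2.** *Let $z>1$ be the unique positive root of $z^4-1=8G^2z$. The maximal rate for (11) is*
$$h=\frac{\sqrt{(z^2-1)(3z^2+1)}}{2z}.$$
*Suppose the resonator starts in a thermal state $V_0=\nu I$, with $\nu=2\bar n+1$. For all $T\ge0$, every protocol satisfies*
$$E(T)\le hT+\tfrac12\ln z, \tag{12}$$
*and one cavity mode with $g=G$ and constant detuning $\Delta=(z+z^{-1})/2$ gives*
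$$E(T)\ge hT-\tfrac12\ln\frac{\nu^2+2\nu z+1}{4}. \tag{13}$$

*Proof.* The root is unique because $z^3-z^{-1}$ is increasing. Put $\mu=(z-z^{-1})/2$ and $\gamma=2G/\sqrt z$. The equation for $z$ says that $\gamma^2=2\mu\Delta$. The stated value of $h$ satisfies $h^2=\mu^2+\gamma^2=\mu(\mu+2\Delta)$.

Use the coordinates $x'=\sqrt z\,x$, $p'=p/\sqrt z$, and write $\mathbf x=(x',X)$, $\mathbf p=(p',P)$. The constant protocol has the equations
$$\dot{\mathbf x}=\mathsf K\mathbf p,\quad\dot{\mathbf p}=-\mathsf U\mathbf x,\qquad\mathsf K=\begin{pmatrix}z&0\\0&-\Delta\end{pmatrix},\quad\mathsf U=\begin{pmatrix}z^{-1}&\gamma\\\gamma&-\Delta\end{pmatrix}.$$
In these coordinates $\Phi=\|\frac12(\mathsf K-\mathsf U)\|_1=\sqrt{\mu^2+\gamma^2}=h$. The initial mechanical covariance matrix has eigenvalues $\nu z$ and $\nu/z$, so Theorem 1(a) gives (12).

For the lower bound, consider the reflection
$$O=\frac1h\begin{pmatrix}\mu&-\gamma\\-\gamma&-\mu\end{pmatrix}.$$
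Using $z=\Delta+\mu$, $z^{-1}=\Delta-\mu$ and $\gamma^2=2\mu\Delta$, we find
$$O\mathsf K=-\mathsf UO=\frac1h\begin{pmatrix}\mu z&\gamma\Delta\\-\gamma z&\mu\Delta\end{pmatrix}.$$
Hence the Lagrangian plane $\mathbf p=O\mathbf x$ is invariant, and the trace of the generator on it is $\operatorname{tr}(\mathsf KO)=h$.

Take the two solutions with $(\mathbf x,\mathbf p)=(e_j,Oe_j)$ at time $0$. The numerator of (2) at time $T$ is $4(\gamma/h)^2e^{2hT}$. The denominator is
$$\det\big[\operatorname{diag}(\nu/z,1)+O\operatorname{diag}(\nu z,1)O\big]=(\gamma/h)^2(\nu^2+2\nu z+1).$$
This proves (13). Together, (12) and (13) show that $h$ is the maximal rate. ∎

Restoring units, the two limits are
$$h\sim2G\quad(G\ll\omega_m),\qquad h\sim\sqrt3\,(G^2\omega_m)^{1/3}\quad(G\gg\omega_m).$$
At weak coupling the optimal detuning tends to the blue sideband $\Delta=\omega_m$. At strong coupling it moves to $\Delta\sim(G^2\omega_m)^{1/3}$.

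For comparison, a constant coupling on the blue sideband has unstable exponents with sum $(2\sqrt{1+4G^2}-2)^{1/2}\sim2\sqrt G$. Instantaneous rotations of both modes would give the rate $2G$ [8]. The exponent $2/3$ lies strictly between these two, and no passive linear network improves it.

The table evaluates (12) and (13) at $\bar n=0$ for the two examples of [5]. Its last column gives the values reported there. They refer to a narrower problem, in which the detuning and the form of the final state are prescribed.

| $G$ | $T$ | $\Delta$ | $h$ | lower bound (13) | upper bound (12) | $2r$ in [5] |
|---|---|---|---|---|---|---|
| 1 | $\pi$ | 1.265 | 1.600 | 4.81 | 5.39 | 3.80 |
| 2 | $\pi/2$ | 1.750 | 2.662 | 3.81 | 4.77 | 1.67 |

## 6. Heating and optical loss

We keep the Hamiltonians (11) and consider the master equation
$$\dot\rho=-i[\hat H(t),\rho]-\Gamma[\hat x,[\hat x,\rho]]+\kappa\sum_j\Big(\hat a_j\rho\hat a_j^\dagger-\tfrac12\{\hat a_j^\dagger\hat a_j,\rho\}\Big). \tag{14}$$
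The second term is white force noise, which adds $\Gamma$ phonons per unit time. It describes a thermal bath in the limit of high quality factor at fixed heating rate. Every optical mode decays at rate $\kappa$, and the lost light is discarded. Define
$$Q=\min\Big\{\frac{G^2T}{\Gamma},\ \frac{G}{\sqrt{\kappa\Gamma}}\Big\},$$
where the second entry is infinite if $\kappa=0$.

**Theorem 3.** *Consider (14) with $G,\Gamma>0$ and $\kappa\ge0$, with the light initially in the vacuum and the resonator in any Gaussian state.*

*(a) There are an absolute constant $c_0$ and a threshold $Q_0(G,\Gamma)$ such that, whenever $Q\ge Q_0$,*
$$\Big|E^*(T)-\frac15\ln\frac{G^4Q^2}{\Gamma^3}\Big|\le c_0.$$
*The lower bound is achieved by four pulses acting on two optical modes.*

*(b) If $\kappa>0$, every constant protocol, with any number of modes, satisfies*
$$\limsup_{T\to\infty}e^{E(T)}\le1+2\Big(1+\frac G\Gamma\Big)(1+2G+2\Gamma).$$

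Put $k=2G$ and $D=4\Gamma$. The covariance matrix obeys
$$\dot V=(\mathcal A-\tfrac\kappa2\Pi_{\rm o})V+V(\mathcal A-\tfrac\kappa2\Pi_{\rm o})^T+De_pe_p^T+\kappa\Pi_{\rm o},$$
where $e_x,e_p$ are the mechanical unit vectors. We now let $v=(x,p,\xi)$ evolve with $\mathcal A_\kappa=\mathcal A+\frac\kappa2\Pi_{\rm o}$:
$$\dot x=p,\qquad\dot p=-x-f\cdot\xi,\qquad\dot\xi=x\,\Omega f+M\xi+\tfrac\kappa2\xi. \tag{15}$$
Here the coupling $f(t)$ is any vector with $|f|\le k$. Differentiating $q(v,v)$ and using $\Omega\mathcal A=-\mathcal A^T\Omega$ gives
$$q(v,v)\big|_{T}=q(v,v)\big|_0+\int_0^T\big(Dx^2+\kappa|\xi|^2\big)\,dt. \tag{16}$$
The initial term is at least $|\xi(0)|^2$, with equality when $x(0)=p(0)=0$.

*Proof of (a).* Define a force scale and a time scale by
$$\mathcal F=k\sqrt Q,\qquad\tau=(D\mathcal F^2)^{-1/5}.$$
Choose $Q_0$ so that $Q\ge Q_0$ implies
$$Q\ge\max\{1,\ D^{-2},\ 6\pi k^2/D\},\qquad\tau\le\min\{\tfrac12,\ k^{-2/3},\ D^{-1/2}\}.$$
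In particular $T\ge DQ/k^2\ge6\pi$. The symbols $\lesssim$ and $\asymp$ will hide only absolute constants. We have
$$\frac1{D\tau^2}=\Big(\frac{G^4Q^2}{4\Gamma^3}\Big)^{1/5}\ge1.$$
By (4), it suffices to show that the supremum of $\delta$ over protocols is $\asymp1/(D\tau^2)$.

*Upper bound.* Let $v$ solve (15) with $q(v,v)\le1$ at time $T$, and put $\Xi=\max_{[0,T]}|\xi|$. Equations (15) and (16) give
$$\Xi^2\le1+2k\int_0^T|x||\xi|\,dt,\qquad\int_0^T|x||\xi|\,dt\le\min\Big\{\Xi\sqrt{T/D},\ \frac1{2\sqrt{\kappa D}}\Big\}.$$
Hence $\Xi^2\le2+4Q\le6Q$, and so $|\ddot x+x|\lesssim\mathcal F$. For $0\le s\le\tau$ it follows that
$$x(T-s)=x(T)\cos s-p(T)\sin s+O(\mathcal Fs^2).$$
We compare $L^2$ norms on $[0,\tau]$, as in a Landau–Kolmogorov inequality. Since $\int x^2\,dt\le1/D$ and $\tau\le\frac12$,
$$\tau\,x(T)^2+\tau^3p(T)^2\lesssim\frac1D+\mathcal F^2\tau^5=\frac2D.$$
Applying this to both vectors in (3) gives $\delta\lesssim1/(D\tau^2)$.

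*Lower bound.* Squeezed light has been proposed as a resource for pulsed optomechanical entanglement, see for example [18]. In our protocol the noisy resonator itself produces the squeezing, during two long pulses. Two short pulses then use it.

Let $t_0$ be the largest multiple of $2\pi$ not exceeding $DQ/(3k^2)$, and put $T_0=2t_0+2\tau$. Then
$$t_0\asymp DQ/k^2,\qquad T_0\le3t_0\le T,\qquad\kappa T_0\le1/Q\le1.$$
Keep the coupling off until time $T-T_0$, and restart the clock there. The light is still in the vacuum.

Take $N=2$, $M=0$ and $f=ke^{-\kappa t/2}\mathbf n$, where $\mathbf n$ is a unit vector that is constant during each pulse. With $\xi=e^{\kappa t/2}\zeta$, equations (15) become
$$\ddot x+x=-k\,\mathbf n\cdot\zeta,\qquad\dot\zeta=ke^{-\kappa t}x\,\Omega\mathbf n.$$
The force $-k\,\mathbf n\cdot\zeta$ is constant during each pulse.

For $j=1,2$, pulse $j$ lasts $t_0$ and has $\mathbf n=e_{X_j}$. Let $v_j$ start from $x=p=0$ and $\zeta=\epsilon_je_{X_j}$, with $\epsilon_j>0$. During pulse $j$ it has $x=-k\epsilon_j(1-\cos t)$, so it returns to $x=p=0$. Its $P_j$ component increases monotonically to
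$$k^2\epsilon_j\int_{(j-1)t_0}^{jt_0}e^{-\kappa t}(1-\cos t)\,dt\asymp\epsilon_jDQ.$$
During the other long pulse it has $x=p=0$ and constant $\zeta$. We can therefore choose $\epsilon_j\lesssim1/(D\sqrt Q)$ so that, at time $2t_0$, the solution $v_j$ has
$$x=p=0,\qquad\zeta=\sqrt Q\,\mathbf n_j,$$
with $\mathbf n_j$ a unit vector in the plane of mode $j$.

Pulses 3 and 4 last $\tau$ each, with $\mathbf n=\mathbf n_1$ and $\mathbf n=\mathbf n_2$ respectively. Since $\mathbf n_i\cdot\Omega\mathbf n_j=0$, both $\mathbf n_1\cdot\zeta$ and $\mathbf n_2\cdot\zeta$ stay constant. So $v_1$ feels the force $-\mathcal F$ during pulse 3 only, and $v_2$ during pulse 4 only. At the final time,
$$x_1p_2-x_2p_1=\mathcal F^2\int_0^\tau\!ds\int_\tau^{2\tau}\!dt\,\sin(t-s)\asymp\mathcal F^2\tau^3=\frac1{D\tau^2}.$$

During the last two pulses $|x|\lesssim\mathcal F\tau^2$. Hence $|\zeta|\lesssim\sqrt Q\,(1+k^2\tau^3)\lesssim\sqrt Q$ throughout. By (16), at the final time,
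$$q(v_j,v_j)\lesssim\epsilon_j^2+Dk^2\epsilon_j^2t_0+D\mathcal F^2\tau^5+\kappa T_0Q\lesssim1.$$
Thus $\delta\gtrsim1/(D\tau^2)$. ∎

*Proof of (b).* Let $V_{\rm n}(t)\le V(t)$ solve the covariance equation with zero initial data. It is nondecreasing in $t$ because the protocol is constant. It is positive definite for $t>0$, because the integral in (16) vanishes only for $v=0$. Hence $\mathcal G(t)=\Omega^TV_{\rm n}(t)^{-1}\Omega$ decreases to a limit $\mathcal G\ge0$.

The matrix $\mathcal G(t)$ solves an autonomous Riccati equation, so its limit is an equilibrium of that equation:
$$\mathcal A_\kappa\mathcal G+\mathcal G\mathcal A_\kappa^T=\mathcal G\,(De_xe_x^T+\kappa\Pi_{\rm o})\,\mathcal G. \tag{17}$$
Write
$$\mathcal G=\begin{pmatrix}a&b&w^T\\b&c&w'^T\\w&w'&\mathcal W\end{pmatrix}.$$
Then $\limsup\delta^2\le ac-b^2$. We bound $a$, $w$ and $c$ in turn.

Let $P$ be the spectral projection of $\mathcal G$ for the eigenvalues above $1$. Multiply (17) by the inverse of $\mathcal G$ on the range of $P$, extended by zero, and take the trace:
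$$2\operatorname{tr}(P\mathcal A)=D(\mathcal GP)_{xx}+\kappa\operatorname{tr}\big(\Pi_{\rm o}(\mathcal G-I)P\big)\ge D(a-1).$$
In the original coordinates $\Phi(I)=k$. So (7) gives
$$a\le\alpha:=1+2k/D=1+G/\Gamma.$$

The optical block of (17) is
$$\Omega fw^T+w(\Omega f)^T+[M,\mathcal W]=Dww^T+\kappa(\mathcal W^2-\mathcal W).$$
Take its trace against the spectral projection $P'$ of $\mathcal W$ for the eigenvalues above $1$. This gives $D|P'w|^2\le2k|P'w|$. For $y=(I-P')w$, positivity of $\mathcal G$ gives
$$|y|^4=(w\cdot y)^2\le a\,y^T\mathcal Wy\le a|y|^2.$$
Therefore $|w|\le2k/D+\sqrt a\le2\alpha$.

The $xx$, $pp$ and $xp$ entries of (17) are
$$2b=Da^2+\kappa|w|^2,\qquad-2b-2f\cdot w'=Db^2+\kappa|w'|^2,$$
$$c=a+Dab+(f+\kappa w')\cdot w.$$
The first gives $b\ge0$, and the second then gives $|f+\kappa w'|\le|f|\le k$. The third, together with $Da^2b-b^2\le D^2a^4/4$, yields
$$ac-b^2\le\alpha^2\Big(1+\frac{D^2\alpha^2}4+2k\Big)\le\alpha^2(1+2G+2\Gamma)^2.$$
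The claim follows from (4). ∎

For lossless optics, part (a) says that at long times
$$E^*(T)=\frac15\ln\frac{G^8T^2}{\Gamma^5}+O(1).$$
Any positive heating rate thus turns linear growth into logarithmic growth with coefficient $2/5$, but no heating rate stops the growth. For small $\kappa>0$ the optimum levels off at $\frac15\ln\big(G^6/(\kappa\Gamma^4)\big)+O(1)$. This diverges as $\kappa\to0$, whereas the bound in (b) does not depend on $\kappa$.

## 7. Conclusion

We have found the maximal entanglement rate of every lossless linear optomechanical device without dark modes, under passive linear control of the light. It is the minimum of a trace norm over mechanical Bogoliubov transformations, and the optimality condition of that minimization supplies a constant network which, with two short pulses, attains it. For one resonator the rate is explicit and grows as $G^{2/3}$ at strong coupling. With white force noise, at long times and small optical loss, the optimum is logarithmic and four pulses reach it within an absolute constant.

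These results concern the linearized model, so they describe an experiment only while the fluctuations remain small compared with the drive field. We have not determined the exact additive constants, and we have not treated nonlinear optical elements or mechanical friction at a finite quality factor.
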